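# A short convergence proof for iterative regularization of monotone variational inequalities on approximately given sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alber, Kartsatos and Litsyn proved strong convergence of an iterative regularization method for solvable variational inequalities with bounded monotone operators in uniformly convex Banach spaces. The operator, the right-hand side and the constraint set are all perturbed. We give a short proof under weaker conditions on the parameters. The iterates are compared with points of one fixed line segment instead of the regularization path. The process must start at a sufficiently late index. We verify separately that the original numerical rule for this index suffices when its inequality is required from that index onwards, and we show that requiring it at that index alone is not enough.

*Key words and phrases.* Variational inequalities, monotone operators, iterative regularization, Lyapunov functionals, perturbations.

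## 1. Introduction and previous results

Let $B$ be a real uniformly convex Banach space, with normalized duality mapping $J$. Let $A:B\to2^{B^*}$ be monotone, with a maximal monotone extension $\bar A$, and let $f\in B^*$. Given a closed convex set $C\subset\operatorname{int}D(A)$ and $\beta\ge0$, we say that $u\in C$ solves $\mathrm{VI}(C,\beta)$ if there is a $w$ such that

$$w\in\bar Au-f+\beta Ju,\qquad \langle w,v-u\rangle\ge0\quad\forall v\in C. \tag{1}$$

We assume that $\mathrm{VI}(\Omega,0)$ is solvable and seek its solution $x^*$ of minimal norm. The available data are monotone operators $A_n$ with domain $D(A)$, elements $f_n\in B^*$, and closed convex sets $\Omega_n\subset\operatorname{int}D(A)$, satisfying

$$\mathcal H(\bar A_nx,\bar Ax)\le h_n\zeta(\|x\|),\qquad \|f_n-f\|\le\omega_n,\qquad \mathcal H(\Omega_n,\Omega)\le\sigma_n. \tag{2}$$

Here $x\in D(A)$, $\mathcal H$ is the Hausdorff distance, $\zeta$ is nondecreasing, and $\sigma_{n+1}\le\sigma_n$.

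Iterative regularization originates with Bruck [10] and Bakushinskii [8] in Hilbert spaces. Alber [2] treated monotone equations in Banach spaces, assuming the iterates bounded. Alber, Kartsatos and Litsyn [3, Theorem 1] removed this assumption and allowed perturbed constraints. Theirs is the theorem proved here. A related method with generalized projections is studied in [4].

The proof in [3] follows the solutions $z_n$ of $\mathrm{VI}(\Omega_n,\alpha_n)$. It rests on an earlier convergence theorem for $z_n$, a proximity lemma for $\|z_{n+1}-z_n\|$, two-sided estimates of a Lyapunov functional by the moduli of the space, and a lemma on nonlinear recursive inequalities.

We instead fix one solution $u$ of the unperturbed problem $\mathrm{VI}(\Omega,\beta)$ and compare the $n$-th iterate with

$$p_n=x^*+\frac{\alpha_n}{\beta}(u-x^*).$$

The inequality needed at $p_n$ is a convex combination of the inequalities at $x^*$ and $u$. The displacement $p_{n+1}-p_n$ is explicit.

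We have not met this choice of $p_n$ in the literature, but several other ingredients are borrowed. The Lyapunov functional and the treatment of the penalty term come from [2, 3]. Lemma 2 is classical [9, 1]. Testing against a fixed regularized solution is familiar from Halpern's iteration [16]. So is proving boundedness by comparison with an exact solution; see [11] for a recent instance. The final case distinction is a usual device for recursive inequalities, cf. [7].

## 2. Main result

Let $\alpha_n,\varepsilon_n>0$. We number the iterates by the index of their parameters, so the process starts from $x_{n_0}\in B$ and $\xi_{n_0}=Jx_{n_0}$.

Let $\bar x_n$ be the metric projection of $x_n$ onto $C_n$, where $C_n$ is either $\Omega$ or $\Omega_n$. We allow both because [3] states the method with $\Omega$, while its proof uses the projection property for $\Omega_n$. Put $d_n=\|x_n-\bar x_n\|$ and $e_n=J(x_n-\bar x_n)/d_n$, with $e_n=0$ if $d_n=0$. The characterization of the metric projection gives

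$$\|e_n\|\le1,\qquad\langle e_n,x_n-\bar x_n\rangle=d_n,\qquad\langle e_n,\bar x_n-v\rangle\ge0\quad\forall v\in C_n. \tag{3}$$

With $J^*$ the duality mapping of $B^*$, the method is

$$\begin{gathered}
\xi_{n+1}=\xi_n-\varepsilon_nF_n,\qquad x_{n+1}=J^*\xi_{n+1},\\
F_n=y_n+\alpha_nJ\bar x_n+\bigl(\alpha_n+\alpha_n\|\bar x_n\|+\|y_n\|\bigr)e_n,\qquad y_n\in A_n\bar x_n-f_n.
\end{gathered} \tag{4}$$

If $B$ is not smooth, $Jx$ denotes an element of the duality set, and $e_n$ is any functional satisfying (3). For a solution $u$ of (1), $Ju$ is the element occurring there.

We use the functional

$$V(\xi,p)=\tfrac12\|\xi\|^2-\langle\xi,p\rangle+\tfrac12\|p\|^2.$$

It satisfies $V(\xi_n,x_n)=0$ and

$$\tfrac12(\|x_n\|-\|p\|)^2\le V(\xi_n,p)\le\tfrac12(\|x_n\|+\|p\|)^2. \tag{5}$$

On the ball $\|p\|\le K$, the function $V(\xi,\cdot)$ has Lipschitz constant $\|\xi\|+K$.

Let $\delta$ be the modulus of convexity of $B$, let $g(t)=\delta(t)/t$, and let $\rho$ be the modulus of smoothness of $B^*$. We use two general inequalities from [5, 6], in which $L>1$ is an absolute constant:

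$$\langle Ju-Jv,u-v\rangle\ge\frac1{2L}\,\delta\Bigl(\frac{\|u-v\|}{2\max\{1,K\}}\Bigr)\qquad(\|u\|,\|v\|\le K), \tag{6}$$

$$\langle\xi-\xi',J^*\xi-J^*\xi'\rangle\le8\|\xi-\xi'\|^2+8\max\{L,\|\xi\|,\|\xi'\|\}\,\rho(\|\xi-\xi'\|). \tag{7}$$

Parts (a) and (b) below need (6) only in its qualitative form: $J$ is uniformly monotone on bounded sets. This holds also for multivalued $J$ [17]. We also recall that $g$ is nondecreasing and that $\rho(ct)=O(\rho(t))$ as $t\to0$ for each fixed $c>0$ [13].

**Theorem 1.** *Let $B$ be uniformly convex. Assume that*

1. *$\mathrm{VI}(\Omega,0)$ is solvable, and $x^*$ is its solution of minimal norm;*
2. *$A$ is monotone and $\|y\|\le\varphi(\|x\|)$ for $y\in Ax$, where $\varphi$ is continuous and nondecreasing;*
3. *the data satisfy (2);*
4. *the numbers $t_n=\alpha_n\varepsilon_n$ satisfy $\sum t_n=\infty$, and*

$$\alpha_n\to0,\qquad \varepsilon_n+h_n+\omega_n+\sigma_n=o(\alpha_n),\qquad \rho(\varepsilon_n)=o(t_n),\qquad|\alpha_{n+1}-\alpha_n|=o(t_n). \tag{8}$$

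*Then the following hold for the process (4).*

**(a)** *For every $R>0$ there is an index $n(R)$ such that $\{x_n\}$ is bounded whenever $\|x_{n_0}\|\le R$ and $n_0\ge n(R)$.*

**(b)** *If $\{x_n\}$ is bounded, it converges strongly to $x^*$.*

**(c)** *Suppose, as in [3], that $J$ is single-valued and $g$ is invertible. Then $\{x_n\}$ is also bounded if $V(\xi_{n_0},z_{n_0})\le R_0$ and the inequality in the starting rule [3, (62)], reproduced as (15) below, holds for all $n\ge n_0$.*

The hypotheses of [3] imply (8). Indeed, $\delta(t)\le t^2/4$ when $\dim B\ge2$ [14], while on a line $g$ is constant and has no inverse. Hence $g^{-1}(\tau)\ge4\tau$. The last condition in [3, (34)] is

$$g^{-1}\Bigl(\sqrt{\sigma_n/\alpha_n}+|\alpha_{n+1}-\alpha_n|/\alpha_n\Bigr)=o(t_n).$$

It therefore forces $|\alpha_{n+1}-\alpha_n|=o(\alpha_nt_n)$ and $\sigma_n=o(\alpha_nt_n^2)$, both stronger than we require. The other conditions in (8) are assumed in [3].

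The starting rule of [3] involves a bound $M$ for $\|z_n\|$. By (5), the initial condition there gives $\|x_{n_0}\|\le M+\sqrt{2R_0}$. Thus (a) and (b) already prove the theorem of [3] for every sufficiently large $n_0$. Part (c) serves only to retain its particular numerical threshold. The words "for all $n\ge n_0$" are implicit in the proof in [3] and cannot be omitted (Remark 1).

## 3. Auxiliary lemmas

Let $\bar\alpha,\bar h,\bar\omega$ be upper bounds for the corresponding sequences. For $K>0$ put

$$\begin{aligned}
G&=2\bigl(\varphi(K)+\bar h\zeta(K)+\bar\alpha K+\|f\|+\bar\omega\bigr)+\bar\alpha,\\
\kappa_n&=2K\bigl(h_n\zeta(K)+\omega_n\bigr),\\
r_n&=8\varepsilon_n^2G^2+8\max\{L,K/2+\varepsilon_nG\}\,\rho(\varepsilon_nG).
\end{aligned}$$

By (8), $\kappa_n=o(\alpha_n)$ and $r_n=o(t_n)$.

**Lemma 1.** *Suppose $\|x_n\|\le K/2$ and $\|\bar x_n\|\le K$. Then $\|F_n\|\le G$, and for every $p\in B$,*

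$$\begin{aligned}
V(\xi_{n+1},p)\le V(\xi_n,p)&-t_n\bigl(d_n+\langle J\bar x_n,\bar x_n-p\rangle\bigr)-\varepsilon_n\langle y_n,\bar x_n-p\rangle\\
&+\varepsilon_nG\operatorname{dist}(p,C_n)+r_n.
\end{aligned} \tag{9}$$

*If $u,w$ satisfy (1) and $\|u\|\le K$, then*

$$\langle y_n,\bar x_n-u\rangle\ge-\beta\langle Ju,\bar x_n-u\rangle-\|w\|\operatorname{dist}(\bar x_n,C)-\kappa_n. \tag{10}$$

*Proof.* The growth bound holds for $\bar A$ on $\operatorname{int}D(A)$. Indeed, if $y\in\bar Ax$, $\|v\|=1$ and $y'\in A(x+tv)$, then $\langle y,v\rangle\le\langle y',v\rangle\le\varphi(\|x\|+t)$, and we let $t\downarrow0$. By (2),

$$\operatorname{dist}(y_n,\bar A\bar x_n-f)\le h_n\zeta(K)+\omega_n. \tag{11}$$

Hence $\|F_n\|\le2\|y_n\|+2\alpha_n\|\bar x_n\|+\alpha_n\le G$.

Convexity of $V(\cdot,p)$ and (7) give

$$V(\xi_{n+1},p)-V(\xi_n,p)\le\langle\xi_{n+1}-\xi_n,x_{n+1}-p\rangle\le-\varepsilon_n\langle F_n,x_n-p\rangle+r_n.$$

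By (3), $\langle F_n,x_n-\bar x_n\rangle\ge\alpha_nd_n$ and $\langle e_n,\bar x_n-p\rangle\ge-\operatorname{dist}(p,C_n)$. This proves (9).

For $y\in\bar A\bar x_n-f$, monotonicity gives $\langle y,\bar x_n-u\rangle\ge\langle w-\beta Ju,\bar x_n-u\rangle$. By (1), $\langle w,\bar x_n-u\rangle\ge-\|w\|\operatorname{dist}(\bar x_n,C)$. Now (11) yields (10). ∎

**Lemma 2.** *For $\beta>0$, the problem $\mathrm{VI}(\Omega,\beta)$ has a solution $u_\beta$. Moreover, $\|u_\beta\|\le\|x^*\|$, and $u_\beta\to x^*$ as $\beta\to0$.*

*Proof.* We use two standard facts about reflexive spaces (see [15]). The sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other. If $T$ is maximal monotone, then $T+\beta J$ is onto.

Thus $T=\bar A-f+N_\Omega$ is maximal monotone, where $N_\Omega$ is the normal cone, and there is $u_\beta$ with $-\beta Ju_\beta\in Tu_\beta$. This inclusion is (1).

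Since $0\in Tx^*$, monotonicity gives $\langle Ju_\beta,u_\beta-x^*\rangle\le0$, so $\|u_\beta\|\le\|x^*\|$. Then $\beta Ju_\beta\to0$, and by maximality every weak cluster point of $u_\beta$ as $\beta\to0$ is a zero of $T$. Its norm is at most $\|x^*\|$, so it equals $x^*$. Weak convergence, the norm bound and uniform convexity give strong convergence. ∎

## 4. Proof of Theorem 1

### Part (a): boundedness

Put $m=\|x^*\|$, and let $w^*$ correspond to $x^*$ in (1). We may assume $R\ge(m+2)^2$. Take $K=2R+5m+1$. By (8), we can choose $n(R)$ so that for $n\ge n(R)$,

$$\sigma_n\le1,\qquad\varepsilon_nG\le1,\qquad\varepsilon_n\bigl((G+\|w^*\|)\sigma_n+\kappa_n\bigr)+r_n\le t_n.$$

We show by induction that $V(\xi_n,x^*)\le\frac12(R+m)^2$. This holds at $n_0$ by (5). If it holds at $n$, then $\|x_n\|\le R+2m\le K/2$ and $\|\bar x_n\|\le2\|x_n\|+m+\sigma_n\le K$. Lemma 1 with $p=u=x^*$ and $\beta=0$ gives

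$$\begin{aligned}
V(\xi_{n+1},x^*)-V(\xi_n,x^*)&\le-t_n\bigl(d_n+\|\bar x_n\|^2-m\|\bar x_n\|-1\bigr)\\
&\le-t_n\bigl(\|x_n\|-\tfrac14(m+1)^2-1\bigr).
\end{aligned}$$

If $\|x_n\|\ge R-1$, the right side is nonpositive. Otherwise $\|x_{n+1}\|\le\|x_n\|+\varepsilon_nG\le R$, and (5) gives the bound at $n+1$. ∎

### Part (b): convergence

Choose $K>0$ bounding $\|x^*\|$ and all the numbers $2\|x_n\|$ and $\|\bar x_n\|$. Write

$$D_n(u)=d_n+\langle J\bar x_n-Ju,\bar x_n-u\rangle\ge0.$$

Fix $\eta>0$. By uniform monotonicity of $J$, there is $\theta>0$ such that for all $n$ and all $\|u\|\le K$,

$$D_n(u)\le3\theta\quad\Longrightarrow\quad\|x_n-u\|\le\eta. \tag{12}$$

By Lemma 2, we can fix $\beta>0$ so that $u=u_\beta$ satisfies $\|u-x^*\|\le\min\{\eta,\theta/K\}$. For large $n$ we have $\alpha_n\le\beta$, and we put

$$p_n=\Bigl(1-\frac{\alpha_n}\beta\Bigr)x^*+\frac{\alpha_n}\beta\,u\in\Omega,\qquad v_n=V(\xi_n,p_n).$$

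Write (10) for $x^*$ and for $u$, and add the two inequalities with weights $1-\alpha_n/\beta$ and $\alpha_n/\beta$. The result is

$$\langle y_n,\bar x_n-p_n\rangle\ge-\alpha_n\langle Ju,\bar x_n-u\rangle-o(\alpha_n).$$

Substitution into (9) gives

$$V(\xi_{n+1},p_n)\le v_n-t_n\bigl(D_n(u)+\langle J\bar x_n,u-p_n\rangle\bigr)+o(t_n).$$

Here $|\langle J\bar x_n,u-p_n\rangle|\le K\|u-x^*\|\le\theta$. Replacing $p_n$ by $p_{n+1}$ on the left costs at most

$$2K\|p_{n+1}-p_n\|\le2K\eta\,|\alpha_{n+1}-\alpha_n|/\beta=o(t_n). \tag{13}$$

Hence $v_{n+1}\le v_n-t_n(D_n(u)-2\theta)$ for large $n$.

If $D_n(u)>3\theta$, this gives $v_{n+1}\le v_n-\theta t_n$. Otherwise (12) gives $\|x_n-p_n\|\le2\eta$, so $v_n\le4K\eta$ and $v_{n+1}\le4K\eta+2\theta t_n$. Since $t_n\to0$, for all large $n$ we have

$$v_{n+1}\le\max\{v_n-\theta t_n,\ 5K\eta\}. \tag{14}$$

Because $\sum t_n=\infty$, the sequence $v_n$ eventually enters $[0,5K\eta]$, and by (14) it stays there. Now $p_n\to x^*$ and $\eta$ is arbitrary, so $V(\xi_n,x^*)\to0$.

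Finally, let $q_n=(x_n+x^*)/2$. The subgradient inequalities for $\frac12\|\cdot\|^2$ at $x_n$ and $q_n$ give

$$\langle Jq_n-\xi_n,q_n-x_n\rangle\le V(\xi_n,x^*)\to0.$$

Uniform monotonicity of $J$ yields $x_n\to x^*$. ∎

### Part (c): the original numerical threshold

The rule of [3] is expressed through $z_n$, so these points enter here. The trapping argument and the estimate (18) follow the ideas of [3]; we prove both.

*The constants.* Let $w_n$ correspond to $z_n$ in (1), and let $\|z_n\|\le M$ for all $n$. Put

$$s=\sqrt{2R_0},\qquad K=5M+2s,\qquad c=2\max\{1,K\},\qquad c_1=2\max\{1,M\}.$$

Our $M,K,G,c$ are the constants $M_1,K_2,\bar c_8,\bar c_9$ of [3]. The inequality in [3, (62)] reads

$$\bar\gamma_n\le c_{12}\,t_n\,\tilde\delta\bigl(\mu^{-1}(R_0)/(2c)\bigr), \tag{15}$$

where

$$\begin{gathered}
\bar\gamma_n=\varepsilon_n(h_n\zeta(K)+\omega_n)(K+G)+8\varepsilon_n^2G^2+\bar c_7\rho(\varepsilon_nG)+\bar c_6\bar c_{10}\Delta_n,\\
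\Delta_n=c_1g^{-1}(a_n+b_n),\qquad a_n=\max\{2,Lc_2\}\sqrt{\frac{\sigma_n}{\alpha_n}},\qquad b_n=2Lc_1M\frac{|\alpha_{n+1}-\alpha_n|}{\alpha_n}.
\end{gathered}$$

Beyond the range of $g$, we allow any increasing extension of $g^{-1}$ with $g^{-1}(\tau)\ge4\tau$. Of the remaining quantities we need only the following bounds, which are immediate from their definitions in [3]:

$$\begin{gathered}
c_{12}\le1/L,\qquad\tilde\delta\le\delta,\qquad\mu(t)\ge8t^2,\qquad c_2\ge\max\{\|w_n\|+\|w_{n+1}\|,\ \alpha_nM\},\\
\bar c_7\ge8\max\{L,M+s+\varepsilon_nG\},\qquad\bar c_6\bar c_{10}\ge32(2M+s+\varepsilon_nG).
\end{gathered}$$

Put $\theta=(2L)^{-1}\delta(3s/(4c))$. Since $\mu^{-1}(R_0)\le s/4$ and $6\delta(t)\le\delta(6t)$, inequality (15) implies

$$\varepsilon_n\kappa_n+r_n+(K+3\varepsilon_nG)\Delta_n\le3\bar\gamma_n\le\theta t_n. \tag{16}$$

Also $\theta\le s^2/(8c^2)\le\min\{1,s/8,s^2/16\}$. As $\varepsilon_nG\ge t_n$, we obtain from (16) and the definitions that

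$$t_n\le1,\qquad a_n\le\Delta_n\le1,\qquad 2Lc_2\sigma_n\le\alpha_na_n^2. \tag{17}$$

*The movement of $z_n$.* We have $\mathcal H(\Omega_n,\Omega_{n+1})\le2\sigma_n$, so (1) gives $\langle w_n-w_{n+1},z_n-z_{n+1}\rangle\le2c_2\sigma_n$. Put $\tau=\|z_{n+1}-z_n\|/c_1$. Monotonicity of $\bar A$, (6) and (17) yield $\delta(\tau)\le2a_n^2+b_n\tau$. If $\tau>0$ and $g(\tau)>a_n+b_n$, then $\tau\ge4a_n$ and $\delta(\tau)>4a_n^2+b_n\tau$, a contradiction. Therefore

$$\|z_{n+1}-z_n\|\le\Delta_n. \tag{18}$$

*The induction.* We claim that $V(\xi_n,z_n)\le\frac12(M+s)^2$ for $n\ge n_0$. This holds at $n_0$; suppose it holds at $n$. Since $\sigma_k\to0$, both $\Omega$ and $\Omega_n$ are at distance at most $M$ from the origin. Thus $\|x_n\|\le2M+s\le K/2$ and $\|\bar x_n\|\le2\|x_n\|+M\le K$. By (17),

$$\begin{gathered}
\operatorname{dist}(z_n,C_n)\le\min\{\sigma_n,2M\}\le\sqrt{2M\sigma_n}\le\Delta_n,\\
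\|w_n\|\operatorname{dist}(\bar x_n,\Omega_n)\le c_2\sigma_n\le G\Delta_n.
\end{gathered}$$

Apply Lemma 1 with $p=u=z_n$ and $\beta=\alpha_n$. By (18), replacing $z_n$ by $z_{n+1}$ on the left costs at most $(K+\varepsilon_nG)\Delta_n$. So (16) gives

$$V(\xi_{n+1},z_{n+1})\le V(\xi_n,z_n)-t_n\bigl(D_n(z_n)-\theta\bigr).$$

If $D_n(z_n)\ge\theta$, the claim follows. Otherwise $d_n\le s/8$ and, by (6), $\|\bar x_n-z_n\|\le3s/4$. Then

$$V(\xi_n,z_n)=\tfrac12\|z_n\|^2-\tfrac12\|x_n\|^2+\langle\xi_n,x_n-z_n\rangle\le\tfrac12M^2+\tfrac12\|x_n-z_n\|^2\le\tfrac12M^2+\tfrac{49}{128}s^2.$$

Adding $\theta t_n\le s^2/16$ keeps this below $\frac12(M+s)^2$. The claim follows, and $\{x_n\}$ is bounded by (5). ∎

**Remark 1.** As printed, [3, (62)] defines $n_0$ as the first index at which (15) holds. The proof there uses (15) at later indices as well, and it must.

Take the Euclidean plane with $\Omega=B$, $Ax=\|x\|^2x$, $f=0$ and exact data, so that $z_n=0$. Let $\alpha_1=1$, and for $n\ge2$ let

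$$\alpha_n=(n-1)^{-1/8},\qquad\varepsilon_n=16(n-1)^{-1/4}.$$

All the asymptotic hypotheses of [3] hold. Take $\|x_1\|=1$ and $R_0=1/2$. Since $\alpha_1=\alpha_2$, we have $\bar\gamma_1=O(\varepsilon_1^2)$, so (15) holds at $n=1$ if $\varepsilon_1\le1/4$ is small enough.

However, $x_2=(1-2\varepsilon_1)x_1$, so $\varepsilon_2\|x_2\|^2\ge4$. Whenever $n\ge2$ and $\varepsilon_n\|x_n\|^2\ge3$, the iteration gives $\|x_{n+1}\|\ge2\|x_n\|$, and hence $\varepsilon_{n+1}\|x_{n+1}\|^2\ge3$. Thus $\|x_n\|\to\infty$.

**Remark 2.** The last condition in (8) is used only in (13). It can be replaced by $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Indeed, the sequence

$$v_n+\frac{2K\eta}{\beta}\sum_{k\ge n}|\alpha_{k+1}-\alpha_k|$$

then satisfies (14) for large $n$, with $6K\eta$ in place of $5K\eta$. In particular, that condition can be dropped when $\alpha_n$ is nonincreasing. This parallels the bounded variation theorem of Cominetti, Peypouquet and Sorin [12] for continuous regularization in Hilbert spaces.
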